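# A Nearly Logarithmic Law for the Number of Rule-Abiding Human Drivers That Can Deny an Automated Vehicle a Safe Lane Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety proofs for mixed traffic let human-driven vehicles (HVs) do anything that respects a following rule, and make an intelligent vehicle (IV) wait until a lane change is safe. They do not say whether the wait ends. We ask how many rule-abiding HVs can make it last forever when the IV has stronger brakes. We use the continuous-time longitudinal form of the model of Liu, Ma and Kumar. All vehicles share an acceleration limit and a speed limit, the IV is alone in its lane, and the HVs stay in the target lane.

Let $R$ be the distance that the IV's brakes save in a stop from top speed, divided by twice the minimal spacing. One HV suffices if $R<1$ and does not if $R>1$. For fixed acceleration and braking limits and large $R$, the number needed is $\Theta(\log R)$ when the IV must enter at the single lane following distances of that model. When it may use any provably safe entry that leaves its new follower within the rule, the number lies between $\Omega(\log R)$ and $O(\log R\,(\log\log R)^2)$. All bounds come from explicit strategies.

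## I. INTRODUCTION

Automated vehicles will share roads with human drivers for a long time. Liu, Ma and Kumar [1] design such a mixed system around two ideas. An HV is modeled loosely: it keeps a following distance and is otherwise free. An IV is controlled tightly and can brake harder than an HV. An IV that wants to change lane stays in a state *wait* until certain distance conditions hold.

That design leaves liveness open, since nothing says that the IV ever leaves *wait*. If all vehicles had the same limits, one HV could copy the IV's motion and stay beside it forever. With stronger brakes, however, the IV can shake off a driver who tries this. It is natural to ask how much liveness the stronger brakes buy.

In this paper we measure this by the least number of HVs against which no protocol guarantees a lane change. Let $V$ be the speed limit, $b<B$ the braking limits of HVs and of the IV, and $\ell$ the minimal spacing. The relevant parameter is
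$$R:=\frac{\kappa V^2}{2\ell},\qquad \kappa:=\frac1{2b}-\frac1{2B}.$$
A convoy of about $R$ closely spaced HVs can block the IV. We show that exponentially fewer suffice, and that logarithmically many are necessary. The results concern a continuous-time longitudinal model in which the IV is alone in its lane and the HVs do not change lane.

Kim and Kumar [2] prove safety and liveness for fully automated traffic. Schwammberger [5] verifies liveness of a lane change controller when all cars run it at one constant speed. Merging has been modeled as a game with drivers who optimize payoffs [6], and reachability has been used to study the safety of an IV between two adversarial drivers [7]. Following rules that compare stopping points appear in Gipps [3] and underlie [4]. Our protocol uses maneuvers on decreasing scales, an idea familiar from evasion of many slower pursuers [8]. We know of no earlier bound on the number of rule-abiding drivers needed to prevent a lane change.

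In Section II we define the model and obtain matching logarithmic bounds under the following distances of [1]. In Section III we show that sharper safety tests gain at most a factor of order $(\log\log R)^2$. Section IV evaluates the bounds numerically, and Section V concludes.

## II. LIVENESS WITH PRESCRIBED FOLLOWING DISTANCES

We let the sampling period of [1] tend to zero and keep only the motion along the road. The IV has position $x$ and speed $v$. The HVs, numbered from the rear, have positions $y_i$ and speeds $u_i$. Speeds are Lipschitz, lie in $[0,V]$, and satisfy
$$-B\le\dot v\le a,\qquad -b\le\dot u_i\le a,$$
where $a>0$ and $0<b<B$. Statements about derivatives hold almost everywhere. Define the stopping points
$$S_i:=y_i+\frac{u_i^2}{2b},\qquad S:=x+\frac{v^2}{2b},\qquad X:=x+\frac{v^2}{2B}=S-\kappa v^2 .$$

**Rule for HVs:** At all times,
$$y_{i+1}-y_i\ge\ell,\qquad S_{i+1}-S_i\ge\ell .$$
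Any such motion is called *lawful*. Once the IV has entered the lane, its follower applies the same rule to $(x,S)$. If the IV breaks the rule by braking harder than $b$, the follower brakes at rate $b$ until it holds again.

The second inequality is the distance $D_s^0$ of [1]. Now let $j$ and $j+1$ be the HVs just behind and just ahead of the IV. Consider the following conditions, in which anything referring to a missing HV is void.

- **(E1)** $y_j+\ell\le x\le y_{j+1}-\ell$ and $S_j+\ell\le S$.
- **(E2)** $S+\ell\le y_{j+1}+u_{j+1}^2/2B$.
- **(E3)** If the IV enters now and stays in the lane, it can keep distance at least $\ell$ from both neighbors forever, against every lawful motion.

A *certified opening* is an instant at which (E1) and (E2) hold. Condition (E2) is the distance $D_s^1$ that [1, Theorem 2] requires of an IV followed by an HV. A *safe opening* is an instant at which (E1) and (E3) hold.

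A *protocol* drives the IV through open-loop maneuvers, choosing maneuvers and switching times from past observations, with finitely many switches in bounded time. Every sampled-data controller is a protocol. It is *live* against $n$ HVs if an opening occurs from every initial state and under every lawful motion. Let $N_c$ and $N_s$ be the least $n$ against which no protocol is live, for certified and for safe openings respectively.

We say that $n$ HVs *block* if they have a lawful motion, determined causally by the motion of an IV starting at rest, under which no opening ever occurs. Then no protocol is live, since the closed loop can be built one maneuver at a time. Other initial speeds are covered by regarding the IV as having accelerated from rest earlier.

We often use a *barrier argument*. If a locally Lipschitz function starts nonnegative and has nonnegative derivative wherever it is negative, then it stays nonnegative.

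**Lemma 1.** (i) $X$ and each $S_i$ are nondecreasing, and $y_i(t+V/b)\ge S_i(t)$.

(ii) Let $\xi,\zeta$ be positions of two vehicles and $d$ a constant. Suppose that $\xi+d\le\zeta$ at the start of an interval, and that $\xi+\dot\xi^2/2b+d\le\zeta+\dot\zeta^2/2b$ throughout it. Then $\xi+d\le\zeta$ throughout it.

*Proof.* We have $\dot S_i=u_i(1+\dot u_i/b)\ge0$, and likewise $\dot X\ge0$. Integrating $u_i(t+s)\ge(u_i(t)-bs)_+$ completes (i). In (ii), $\xi+d>\zeta$ forces $\dot\xi<\dot\zeta$, so the barrier argument applies. ∎

Every certified opening is safe, because the IV can brake at rate $b$, which keeps $S$ constant, and Lemma 1 then preserves both distances. Hence $N_c\le N_s$.

We will specify the motion of an HV by prescribing its stopping point $\Sigma(t)$ and solving
$$\dot y=u:=\sqrt{2b(\Sigma-y)_+},\qquad y(0)=\Sigma(0).\tag{1}$$
The right side is continuous and nonincreasing in $y$, so there is a unique forward solution.

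**Lemma 2.** There are $\mu,\theta\in(0,1)$, depending only on $a$ and $b$, with the following property. Suppose that the IV starts at rest, that $\Sigma$ is locally Lipschitz, and that either (A) $\Sigma=X$, or (B) $|\dot\Sigma-v|\le\mu v$. Then the solution of (1) satisfies $y+u^2/2b=\Sigma$ and $-b\le\dot u\le a$. In case (B), also $u\ge\theta v$.

*Proof.* Put $(\beta,\mu')=(b/B,0)$ in case (A) and $(\beta,\mu')=(0,\mu)$ in case (B). In both cases $\dot\Sigma\ge0$ and $\dot\Sigma=\sigma+\beta v\dot v/b$, where $|\sigma-v|\le\mu'v$. Let $\vartheta\in(0,1)$ solve
$$a\vartheta^2+b\vartheta=(1-\mu')b+\beta a .$$
Then $\vartheta^2\ge\beta$. We also have
$$(a+b)\vartheta\ge(1+\mu')b+\beta a,\tag{2}$$
since (2) is equivalent to $a\vartheta(1-\vartheta)\ge2\mu'b$. This is trivial in case (A), and holds in case (B) for small $\mu$. Fix such a $\mu$, and let $\theta$ be the corresponding $\vartheta$.

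The barrier argument gives $\Sigma\ge y$, so $y+u^2/2b=\Sigma$. Put $F=u^2-\vartheta^2v^2$. Where $F<0$,
$$\tfrac12\dot F=b\sigma-bu-(\vartheta^2-\beta)v\dot v\ge\big[(1-\mu')b-b\vartheta-(\vartheta^2-\beta)a\big]v=0 .$$
Hence $u\ge\vartheta v$. By (2), $0\le b\dot\Sigma\le(a+b)u$. Thus $\dot u=b\dot\Sigma/u-b\in[-b,a]$ wherever $u>0$. Since $u$ is continuous, it is Lipschitz with these bounds. ∎

### A. Liveness with only one HV

Let $y$ solve (1) with $\Sigma=X$, and put $w=x-y$. Then
$$\kappa u^2=\tfrac bB\,\kappa v^2+\big(1-\tfrac bB\big)w .\tag{3}$$
So $u\le v$ when $w<0$, and $u\ge v$ when $w>\kappa V^2$. The barrier argument gives $0\le w\le\kappa V^2$, and hence $u\le V$.

A *rigid convoy* with offsets $p_1<\dots<p_n$ is the motion $y_i=y+p_i$. It has $S_i=X+p_i$, and it is lawful if consecutive offsets differ by at least $\ell$. If
$$p_1<\ell\quad\text{and}\quad p_n+\ell>\kappa V^2,\tag{4}$$
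then (E1) never holds at either end of the convoy. Indeed, $y_1-x=p_1-w<\ell$ and $S-S_n=\kappa v^2-p_n<\ell$.

**Theorem 1.** If $R<1$, then one HV blocks all safe openings. If $R>1$, then some protocol is live against one HV for certified openings.

*Proof.* If $R<1$, choose $p_1$ to satisfy (4) with $n=1$.

If $R>1$, let the IV accelerate to $V$ and hold that speed. If ever $S_1\ge X+\ell$, it brakes at rate $B$ to rest and waits for time $V/b$. Then $y_1\ge x+\ell=S+\ell$ by Lemma 1, which is a certified opening.

Otherwise, at speed $V$ we always have $S_1+\ell<S-\delta$, where $\delta=\kappa V^2-2\ell>0$. As long as $y_1+\ell>x$, this gives $u_1^2<V^2-2b\delta$. So the IV achieves $y_1+\ell\le x$ in finite time, which is a certified opening. ∎

The multi-lane protocol of [1] is more conservative than (E1) and (E2). Read with the braking limit $b$, its condition (iv) requires every HV behind to be more than $V^2/2b$ away. One HV following (1) with $\Sigma=x$ has $u\le V$ and $0\le x-y=u^2/2b$. It therefore defeats that protocol for every $R$.

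### B. Liveness with several HVs

An HV whose stopping point is far beyond $X$ cannot avoid passing the IV if the IV stops. It then leaves behind it a free stretch of road, in which the IV can deal with the remaining HVs on a smaller scale.

We allow the lane change to take any time $T\ge0$, during which the HVs ignore the IV. Define
$$\gamma=1+\frac1\kappa\Big(\frac1a+\frac5b\Big),\qquad Q_0=\max\Big\{2\ell,\ \frac{8(1+a/b)^4T^2}{\kappa}\Big\},$$
and put $Q_k=\gamma^kQ_0$ and $W_k=\sqrt{2Q_k/\kappa}$.

**Protocol for an IV in State Wait:** Start in stage $k=n$. Stage $k$ has three steps.

1. Brake at rate $B$ to rest and wait for time $V/b$. If $k\ge1$, wait further until $u_k\le W_k$.
2. Accelerate at rate $a$ to speed $W_k$, and hold it for time $W_k/b$.
3. Change lane, holding that speed for time $T$.

If $k\ge1$ and $S_k+\ell\ge X+Q_k$ at any moment of steps 1 and 2, abandon the stage and start stage $k-1$.

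**Theorem 2.** Suppose that $W_n\le V$. Then, under every lawful motion of $n$ HVs, the IV reaches step 3 in finite time, and (E1) and (E2) hold throughout that step. In particular, $N_c>\log_\gamma(R/2)$.

*Proof.* Let $k$ be the last stage started, and write $Q=Q_k$ and $W=W_k$. By the choice of $Q_0$,
$$W\ge4(1+a/b)^2T/\kappa\ge bT .\tag{5}$$
During step 1, $X$ has a constant value $X_0$. If $k\ge1$, then $y_k<X_0+Q$ during that step, so $u_k$ cannot exceed $W$ forever. Hence step 3 is reached.

Suppose that $k<n$. The stage began with $S_{k+1}\ge X_0+Q_{k+1}-\ell$. By Lemma 1, $y_{k+1}\ge X_0+Q_{k+1}-\ell$ after step 1. In steps 2 and 3, using $T\le W/b$,
$$S\le X_0+\frac{W^2}{2a}+\frac{2W^2}{b}+\frac{W^2}{2b}=X_0+Q_{k+1}-Q\le y_{k+1}-\ell .$$
This gives all the conditions concerning the leader.

Suppose that $k\ge1$, and put $z=y_k+\ell-x$. In steps 1 and 2 we have $S_k+\ell-Q<X\le S$, and $z\le Q$ at the end of step 1. By Lemma 1(ii), $z\le Q$ throughout step 2. While the IV holds speed $W$ in that step, $S=X+2Q$, so
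$$z+\frac{u_k^2-W^2}{2b}=S_k+\ell-S<-Q .\tag{6}$$
When $z>0$, this implies $\dot z=u_k-W\le-bQ/W$. Hence $z\le0$ at the end of step 2.

In step 3 we have $u_k\le W+a(W/a+2W/b)=2(1+a/b)W$. By (5), $S_k$ increases during that step by at most
$$2(1+a/b)^2WT\le\kappa W^2/2=Q .$$
By (6), $S_k+\ell\le S$ persists, and Lemma 1(ii) preserves $z\le0$.

Finally, for $T=0$ the hypothesis $W_n\le V$ reads $2\gamma^n\le R$. ∎

### C. Blocking by a geometric convoy

**Theorem 3.** Suppose that $2^n-1>R$. Then $n$ HVs block all certified openings. Consequently,
$$\log_\gamma(R/2)<N_c\le\log_2(R+1)+1 .$$

*Proof.* Choose $\lambda\in[\ell,2\ell)$ with $\lambda(2^n-1)>\kappa V^2$. The rigid convoy with $p_j+\ell=\lambda(2^j-1)$ is lawful and satisfies (4).

At a certified opening between HVs $j$ and $j+1$, condition (E1) gives $w\ge p_j+\ell$ and $\kappa v^2\ge p_j+\ell$. By (3), $\kappa u^2\ge p_j+\ell$ as well. Condition (E2) now gives
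$$p_{j+1}+\ell\ge\kappa v^2+\kappa u^2+2\ell\ge2(p_j+\ell)+2\ell .$$
But $p_{j+1}+\ell=2(p_j+\ell)+\lambda$, a contradiction. ∎

## III. LIVENESS WITH ARBITRARY SAFE ENTRIES

The convoy of Theorem 3 exploits the margin in (E2), and a sharper test could accept its wide gaps. The uniform convoy $p_j+\ell=\lambda j$, with $\lambda$ just below $2\ell$, has no gap satisfying (E1). This gives $N_s\le\lfloor R\rfloor+1$. We now improve that bound exponentially.

**Theorem 4.** Suppose that $E:=V^2/(2b\ell)\ge16$. Then some number of HVs not exceeding $C\ln E\,(\ln\ln E)^2$ block all safe openings, where $C$ depends only on $a/b$ and $B/b$. Hence, for fixed $a,b,B$ and $R\to\infty$,
$$\log_\gamma(R/2)<N_s=O\big(\log R\,(\log\log R)^2\big).$$

The proof occupies this section. A wide gap is unusable if the stopping points of its two HVs are close together, so the HVs bring them together whenever the IV could use the gap. A gap treated in this way shrinks physically, and the IV can stay beside it until it collapses. The main task is to show that the IV can collapse only $O(\log\log E)$ gaps at a time.

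We choose units with $b=\ell=1$, so that $E=V^2/2$, and put $K=a+B>1$. *Gap $j$* is the interval $[y_j,y_{j+1}]$. We write
$$g_j=y_{j+1}-y_j,\qquad s_j=S_{j+1}-S_j,\qquad q_j=S-S_j .$$

**Lemma 3.** Suppose that there is a safe opening in gap $j$ and that $u_j\ge\theta v$. Then $s_j\ge2$ and $0<q_j\le(1+B/\theta)s_j$.

*Proof.* Take the opening to be at time $0$. Condition (E1) gives $q_j>0$. If all HVs brake fully, they stop at their stopping points, so $s_j\ge2$. If $v=0$, then $q_j=x-S_j\le s_j$.

Now let $v>0$, and suppose that $q_j>s_j+Bvs_j/u_j$. Let HV $j$ hold its speed for time $t_1=(s_j-1)/u_j$ and then brake fully. Let all other HVs brake fully from the start. Since $X$ is nondecreasing and $v(t)^2\ge v(0)^2-2Bv(0)t$, every motion of the IV satisfies $S(t)\ge S(0)-Bv(0)t$. Therefore, on $[0,t_1]$,
$$S(t)>S_{j+1}(0)\ge S_j(t)+1 .$$
So the motion of HV $j$ is lawful. It ends at distance $1$ behind HV $j+1$, which contradicts (E3). ∎

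### A. A convoy that closes gaps on demand

Put
$$r=\lceil\log_2\log_2E\rceil,\qquad m=2r+1,\qquad \eta=\frac cm,\qquad \epsilon=\frac{\eta^2}{100K}.$$
Here $c>0$ depends only on $a$ and $B$, and is small enough that
$$(2m+1)(K+6)\eta\le\mu,\qquad (2+B/\theta)\eta<\tfrac12,\tag{7}$$
$$(8m+7+1/\eta)\epsilon\le\tfrac12,\qquad (m+2)\epsilon\le\tfrac1{10}.\tag{8}$$

Let $G(p)=\max\{1,\epsilon\min(p,E-p)\}$. Define $p_0=0$, $G_j=G(p_j)$ and $p_{j+1}=p_j+G_j$. Stop at the first $n$ with $p_n\ge E$, so that $p_n<E+1$. We use the HVs $0,\dots,n$.

Since $G$ is $\epsilon$-Lipschitz, each interval $[p_j,p_{j+1}]$ contributes at least $1/2$ to $\int dp/G(p)$. Hence
$$n\le2+4\epsilon^{-1}(1+\ln E)=O(m^2\ln E),$$
which is the count claimed in Theorem 4.

Also $|G_{j+1}-G_j|\le\epsilon G_j$. Suppose that $G_j>1$, so that $G_j=\epsilon\min(p_j,E-p_j)$. By (8), whenever $|i-j|\le m+2$,
$$\tfrac12G_j\le G_i\le2G_j,\qquad |p_i-p_j|\le2|i-j|G_j\le\tfrac15\min(p_j,E-p_j).\tag{9}$$
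In particular, $p_j/2\le p_i\le2p_j$ and $m+2<j<n-m-2$.

**Strategy for the HVs:** Let $x(0)=v(0)=0$ and $y_j(0)=p_j$. Prescribe the stopping points by
$$S_0=x,\qquad S_{j+1}=S_j+s_j,\qquad s_j=\min\{G_j,\ 1+\eta\rho_j\},$$
where
$$\rho_j=\sqrt{1+q_j^2+p_jd_j},\qquad d_j=(y_j-x)_++(x-y_{j+1})_+ .$$
Each HV moves by $\dot y_j=u_j=\sqrt{2(S_j-y_j)_+}$.

Given the IV and HVs $0,\dots,j$, this is a scalar equation for $y_{j+1}$. Its right side is continuous and nonincreasing in $y_{j+1}$. So the motion exists for all time, is unique, and depends causally on the IV. All the $S_j$ are locally Lipschitz.

We have $1\le s_j\le G_j$ and $(S_{j+1}-y_{j+1})-(S_j-y_j)=s_j-g_j$. Thus $u_{j+1}\ge u_j$ when $g_j<1$, and $u_{j+1}\le u_j$ when $g_j>G_j$. The barrier argument gives
$$1\le g_j\le G_j .\tag{10}$$
So the Rule for HVs holds, and $d_j$ is the distance from the IV to gap $j$. The acceleration and speed limits remain to be checked.

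Call gap $j$ *active* if $s_j<G_j$. An active gap has $G_j>1$ and
$$\rho_j<G_j/\eta\le\epsilon p_j/\eta,\qquad d_j\le\rho_j^2/p_j\le\rho_j .\tag{11}$$
At time $0$ we have $\rho_j\ge p_j$, so no gap is active and $S_j(0)=y_j(0)$. In general,
$$S_j=x+p_j-\Delta_j,\qquad \Delta_j:=\sum_{i<j}(G_i-s_i)\ge0 .$$

### B. Few gaps are active

We prove the following statement by induction on $k$.

**$(H_k)$** At every time, at most $2m+1$ of the gaps $0,\dots,k-1$ are active. Moreover, $|\dot S_i-v|\le\mu v$ for all $i\le k$.

Under $(H_k)$, Lemma 2 applies to HVs $0,\dots,k$.

**Lemma 4.** Suppose that $(H_k)$ holds and that gap $j\le k$ is active. Then $v^2\ge p_j$. Also, $p_j\le u_i^2\le3p_j$ for all $i\le k$ with $|i-j|\le m+1$.

*Proof.* For such $i$, (9), (10) and (11) give
$$\Delta_i\le(2m+1)\epsilon p_i\le(4m+2)\epsilon p_j,$$
$$|y_i-y_j|\le|p_i-p_j|\le2(m+1)\epsilon p_j,$$
$$|x-y_j|\le d_j+G_j\le(1/\eta+1)\epsilon p_j,\qquad |q_j|\le\epsilon p_j/\eta .$$
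Now $v^2/2=p_j-\Delta_j+q_j$ and $u_i^2/2=p_i-\Delta_i+x-y_i$. By (8), both differ from $p_j$ by at most $p_j/2$. ∎

The next lemma is the main step. If two gaps are very short, the IV must recently have been much closer still to both of them. Everything between them was then shorter again. Repeating this backward in time squares a small ratio at each step.

**Lemma 5.** Suppose that $(H_k)$ holds and that gap $j\le k$ is active at time $t_0$. Then $x>y_{j-m}$ at that time. If $j+m+1\le k$, then also $x<y_{j+m+1}$.

*Proof.* Suppose not, and write $p=p_j$. Then one of the blocks of gaps
$$J=\{j-m,\dots,j-1\}\quad\text{or}\quad J=\{j+1,\dots,j+m\}$$
lies between the IV and gap $j$. All HVs bounding its gaps have index at most $k$. Put
$$\Lambda=\frac{\eta^2p}{2(33K)^2}.$$
By (11), the total length $L_0$ of $J$ at time $t_0$ satisfies
$$L_0\le d_j\le\frac{G_j^2}{\eta^2p}\le\frac{G_j}{100K}\le\frac{\eta^2p}{(100K)^2}\le\frac\Lambda2 .\tag{12}$$

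Call a time *good* if some gap of $J\cup\{j\}$ is active then. At a good time $t$, Lemma 4 and (9) give $p/2\le u_i^2\le6p$ for every HV bounding a gap of $J$. Speeds change at rate at most $K$. So these speeds lie in $[\sqrt p/3,\,3\sqrt p]$ throughout
$$I=\Big[t-\frac{\sqrt p}{4K},\ t\Big].$$
This interval lies after time $0$, since all speeds vanish at time $0$. For $i\in J$, on $I$,
$$\dot g_i=\frac{2}{u_i+u_{i+1}}(s_i-g_i).$$
The coefficient is at least $1/(3\sqrt p)$, and its integral over $I$ is less than $1$. Variation of constants, with $12e<33$, gives
$$\frac1{|I|}\int_I s_i\le33K\,g_i(t).\tag{13}$$

Let $J_\nu$ be $J$ with $\nu$ gaps removed from each end, for $0\le\nu\le r$. We construct good times $t_\nu$ such that the length $L_\nu$ of $J_\nu$ at time $t_\nu$ satisfies
$$L_{\nu+1}\le L_\nu^2/\Lambda .\tag{14}$$
The time $t_0$ is good. Suppose that $t_0,\dots,t_\nu$ have been constructed and that $\nu<r$. Then $L_\nu\le L_0$ by (12) and (14).

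Let $i,i'$ be the two end gaps of $J_\nu$. By (13), there is a time $t_{\nu+1}$ at which
$$s_i+s_{i'}\le33KL_\nu<G_j/2 .$$
By (9), both gaps are active then, so $t_{\nu+1}$ is good. Being active, gap $i$ satisfies $s_i\ge\eta\sqrt{p_id_i}\ge\eta\sqrt{pd_i/2}$, and so does gap $i'$. The block $J_{\nu+1}$ fills the space between these two gaps. The triangle inequality therefore gives
$$L_{\nu+1}\le d_i+d_{i'}\le\frac{2(s_i+s_{i'})^2}{\eta^2p}\le\frac{L_\nu^2}{\Lambda},$$
which is (14).

It follows that $L_r\le\Lambda\,2^{-2^r}\le\Lambda/E<1$. But $J_r$ consists of one gap, whose length is at least $1$ by (10). ∎

**Lemma 6.** $(H_k)$ holds for all $k\le n$.

*Proof.* $(H_0)$ holds because $S_0=x$. Assume $(H_k)$ with $k<n$.

If gap $k$ is inactive, it adds nothing to the count. If gap $k$ and some gap $i\le k-2m-1$ were both active, Lemma 5 would give
$$x<y_{i+m+1}\le y_{k-m}<x .$$
So at most $2m+1$ of the gaps $0,\dots,k$ are active at any time.

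It remains to bound $\dot S_{k+1}-v=\sum_{j\le k}\dot s_j$. Almost everywhere on the set where gap $j$ is inactive, $\dot s_j=0$. Let gap $j\le k$ be active. Since $\dot S=v(1+\dot v)$ and $|\dot S_j|\le2v$,
$$|\dot q_j|\le(K+2)v .$$
Almost everywhere on $\{d_j=0\}$ we have $\dot d_j=0$. Where $d_j>0$, we have $d_j=|x-y_i|$ for $i=j$ or $i=j+1$. Using $|q_j|\le\rho_j$, $s_j\le2\rho_j$ and (11),
$$|\dot d_j|=|u_i-v|\le\frac{|u_i^2-v^2|}{v}\le\frac{2(|q_j|+s_j+d_j)}{v}\le\frac{8\rho_j}{v}.$$
Lemma 4 gives $v^2\ge p_j$. Therefore
$$|\dot\rho_j|\le|\dot q_j|+\frac{p_j|\dot d_j|}{2\rho_j}\le(K+2)v+\frac{4p_j}{v}\le(K+6)v .$$
Summing over the active gaps and using (7),
$$|\dot S_{k+1}-v|\le(2m+1)(K+6)\eta v\le\mu v .$$
This proves $(H_{k+1})$. ∎

### C. Absence of safe openings

*Proof of Theorem 4.* By Lemmas 2 and 6, every HV obeys its acceleration and braking limits, has stopping point $S_j$, and satisfies $u_j\ge\theta v$.

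We next check the speed limit. If some gap $j$ is active, then (9), (10) and Lemma 5 give $x<y_{j+m+1}\le y_n-1$. Suppose that $y_n-x<p_n-E$. Since $p_n-E<1$, no gap is active, and so
$$u_n^2/2=p_n-(y_n-x)>E\ge v^2/2 .$$
The barrier argument therefore gives $y_n-x\ge p_n-E\ge0$ at all times. By (10), for every $i$,
$$u_i^2/2\le x+p_i-y_i\le x+p_n-y_n\le E .$$
Thus $u_i\le V$, and the motion is lawful.

Finally, $y_0\le S_0=x\le y_n$. So a safe opening would lie in some gap $j$, where $d_j=0$. By Lemma 3 and (7),
$$s_j-1\le\eta(1+q_j)\le\eta(2+B/\theta)s_j<s_j/2 .$$
This gives $s_j<2$, contradicting Lemma 3.

The asymptotic statement follows from $R=(1-b/B)E/2$, from $N_c\le N_s$, and from Theorem 2. ∎

## IV. NUMERICAL RESULTS

We evaluate the bounds for the parameters of [1]: $a=4$ m/s², $b=6$ m/s², $B=8$ m/s² and $V=42$ m/s. The IV's brakes then save $\kappa V^2=36.75$ m. The table uses Theorems 1 and 3 and the uniform convoy. Its first row has the spacing used in [1], and its second adds a vehicle length of 5 m.

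| $\ell$ | $R$ | Speed limit at which $R=1$ | $N_c$ | $N_s$ |
|---|---|---|---|---|
| 2 m | 9.19 | 13.9 m/s | 2 to 4 | 2 to 10 |
| 7 m | 2.63 | 25.9 m/s | exactly 2 | 2 or 3 |

With $\ell=7$ m, two HVs whose stopping points stay 6 m and 32 m beyond $X$ deny every certified opening. The constants in Theorems 2 and 4 are not optimized. Those two theorems describe growth rates and do not sharpen this table.

## V. CONCLUDING REMARKS

We have determined how much liveness stronger brakes give an IV among HVs that are only known to keep their following distance. Under the following distances of [1], the IV can guarantee a lane change against logarithmically many HVs and no more. Under any safe entry test that leaves the follower within its rule, it gains at most a squared doubly logarithmic factor. We do not know whether that factor is necessary, and we have not treated a positive sampling period.

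The blocking strategies are worst cases and are not meant to describe how people drive. They show that a proof of liveness against more than a few drivers needs an assumption beyond the following rule, such as a duty to yield or the help of a second IV.
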